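# Competition for being visited last and the fragility of uniform pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sellers who publicly commit to first-visit and return prices have an equilibrium with a uniform price $p^*$ (Olszewski and Zhang, 2025). We ask whether it survives when a small share $\varepsilon$ of buyers visit the sellers in random order. Visits are free, and valuations have a smooth log-concave density $f$ on $[0,1]$. Let $I=\int_{p^*}^1f^2$. If $2f(1)<I$, it does not survive: in every equilibrium, pure or mixed, discrimination stays bounded away from zero as $\varepsilon\downarrow0$. If $2f(1)>I$ and a one-dimensional condition holds, as it does for every nondecreasing density, there are equilibria in which the premium for returning vanishes like $\varepsilon^{2-I/f(1)+o(1)}$. For uniform valuations the exponent is $\sqrt2$.

## 1 Introduction

A shopper who knows that a store will raise its price if she leaves and comes back has a simple defense: she goes there last. But not every itinerary is planned. Some people begin with the store they happen to pass, or with the contractor who can come sooner. One would expect that when such people are few, those who plan will discipline the market for everybody.

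Olszewski and Zhang (2025) formalize this discipline. Two sellers commit to a first-visit price and a return price, and the buyer then chooses where to begin. With free visits, it is an equilibrium for both to charge one price $p^*$ throughout. A seller who adds a premium for returning is visited last, so the premium is never paid.

That seller is not punished, however. It is exactly indifferent, and a single buyer who arrives by chance makes the premium profitable. We therefore ask whether uniform pricing is even approximately an equilibrium outcome when the order of visits is random with a small probability $\varepsilon$.

For smooth log-concave densities, the answer turns on a comparison of $2f(1)$ with $I=\int_{p^*}^1f^2$.

- If $2f(1)<I$, the answer is no. There is $\delta>0$ such that, for all small $\varepsilon>0$ and in every equilibrium, each seller posts a premium of at least $\delta$ with probability at least $\delta$ (Proposition 1). This covers every density in our class that vanishes at the top, such as $2(1-v)$ and $6v(1-v)$.
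- If $2f(1)>I$, and being first beats being second at all premiums up to the most profitable one, the answer is yes. There are equilibria with premiums of size $\varepsilon^{\theta+o(1)}$, where $\theta=2-I/f(1)$ (Proposition 2).
- All nondecreasing densities belong to the second case, and the factor 2 in the threshold cannot be improved (Proposition 3).

The threshold has a short explanation. A small premium $t$ at the first seller keeps some buyers from searching, which moves profit $p^*f(1)t$ from the second seller to the first. It also sends buyers who would have returned to the second seller, who gains $p^*It$. This last effect costs the first seller nothing to first order, because its price was optimal. Being first is thus worth $p^*(2f(1)-I)t$ more than being second. If this amount is positive, sellers undercut each other's premiums. If it is negative, each wants the larger premium, in order to be visited last.

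Section 2 presents the model, and Section 3 illustrates the two regimes. Sections 4 and 5 contain the results, and Section 6 concludes. Three lemmas are proved in the Appendix.

### 1.1 Literature review

The closest paper is Olszewski and Zhang (2025). Besides constructing the uniform-price equilibrium, they show that it is the only symmetric pure equilibrium for uniform valuations. They note that for other distributions a seller may prefer to be second. They also perturb the game with visiting costs, and give numerical evidence that uniform pricing survives for uniform valuations. Our perturbation is different, and our negative result covers all mixed and asymmetric equilibria.

Armstrong and Zhou (2016) show that buy-now discounts are profitable when a seller's policy cannot affect the order of visits. Inequality (5) below is a version of their observation. Fishman and Lubensky (2018) show that exogenous return costs can make a later position attractive. Here the return cost is chosen by the seller, and it determines the position.

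The mixing in Proposition 2 follows the logic of Varian (1980), with premiums in place of prices. The difference is that the winner's choice also affects the loser's profit, and this produces the exponent. The two regimes resemble preemption (Fudenberg and Tirole, 1985) and attrition (Hendricks, Weiss and Wilson, 1988).

Two tools are standard, and we prove the versions we need. Lemma 1 is the log-supermodularity argument for the Perloff and Salop (1985) game; see Quint (2014). Lemma 3 uses the argument of Simon and Zame (1990). Writing demand in terms of truncated valuations follows Armstrong (2017) and Choi, Dai and Kim (2018).

## 2 Model

Two sellers with zero costs face a buyer who wants one unit. Her two valuations are independent draws from $F$ on $[0,1]$. **Throughout, the density $f$ is log-concave, continuously differentiable on $[0,1]$, and positive on $(0,1)$.** We set $f=0$ above 1. The buyer learns a valuation by visiting the seller. Visits and returns are free, and buying nothing yields zero.

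The sellers simultaneously commit to *policies* $(p,t)\in[0,1]^2$. The price is $p$ on the first visit and $p+t$ upon return, and we call $t$ the *premium*. The buyer observes both policies. With probability $1-\varepsilon$ she is *guided* and chooses where to begin. With probability $\varepsilon$ she is *unguided* and begins at either seller with equal probability. She behaves optimally afterwards.

Call this game $\Gamma_\varepsilon$, so that $\Gamma_0$ is the game of Olszewski and Zhang. Equilibrium means subgame perfect equilibrium, possibly mixed, and includes the guided buyer's rule for breaking ties. In a *symmetric* equilibrium the sellers use the same strategy and this rule treats them symmetrically.

### 2.1 Payoffs

We write $c$ and $C$ for positive constants that may change from line to line. Let $Q=1-F$, $S(x)=\int_x^1Q$, and $X_q=(v-q)^+$ with $v\sim F$. Without premiums, a seller who charges $p$ against $q$ has demand $D(p,q)=E\,Q(p+X_q)$ and profit $\Pi(p,q)=pD(p,q)$.

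**Lemma 1.** *There is a unique $p^*\in(0,1)$ such that*
$$D(p^*,p^*)=p^*[F(p^*)f(p^*)+I],\qquad I=\int_{p^*}^1f^2. \tag{1}$$
*For $p\in(0,1)$, we have $\Pi_p(p,q)\le D(p,q)(1-p/p^*)$ if $p\ge\max\{q,p^*\}$, and the reverse inequality if $p\le\min\{q,p^*\}$. In the game without premiums, $p^*$ is the only best reply to $p^*$, and $(p^*,p^*)$ is the only equilibrium, pure or mixed.*

Suppose the buyer begins at a seller with policy $(p,t)$, and the other seller's first-visit price is $q$. If buying at once yields $u$, going on yields $(u-t)^++S(q+(u-t)^+)$. Nobody returns when $t\ge S(q)$, so all such premiums act like $S(q)$.

For $t\le S(q)$, define $z=z(t)\in[q,1]$ by $S(z)=t$, and let $w=p+t-q$. The buyer buys at once if her valuation exceeds $z+w$, and she buys nothing with probability $F(q)F(p+t)$. The probabilities of returning and of buying from the second seller are
$$R(p,q,t)=\int_q^zF(y)f(y+w)\,dy,\qquad D_2=\int_q^1F(\min\{y,z\}+w)f(y)\,dy.$$
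The profits of the first and the second seller are
$$A(p,q,t)=p[1-F(q)F(p+t)-D_2]+tR,\qquad B(q,p,t)=qD_2.$$
In both functions the arguments are the own price, the rival's price, and the premium of whoever is first. Both are continuous. Let $a=A-\Pi$ and $b=B-\Pi$ be the gains from the premium, and write $a_*(t),b_*(t)$ for their values at $p=q=p^*$.

Put $g=f(z+w)$ and $J=\int_q^zf(y)f(y+w)dy$. Since $z'=-1/Q(z)$, for almost all $t\in(0,S(q))$,
$$\begin{aligned}
\partial_t[a(p,q,t)-tR]&=p[F(z)g-J-F(q)f(p+t)],\\
\partial_tb(q,p,t)&=q[J-F(z)g],\\
\partial_tR&=-F(z)^2g/Q(z)-J-F(q)f(p+t).
\end{aligned}\tag{2}$$

By the envelope theorem, the premium costs the buyer $L(p,q,t)=\int_0^tR(p,q,u)du$. Without premiums the order is irrelevant to her. So the guided buyer begins where $L$ is smaller.

**Lemma 2.**

*(i) The gains $a$ and $b$ are uniformly Lipschitz in the premium. As $(p,q,t)\to(p^*,p^*,0)$,*
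$$\partial_ta(p,q,t)=p^*g+o(1),\qquad \partial_tb(q,p,t)=p^*(I-g)+o(1),$$
*where $g=0$ if $z+w>1$, and $g=f(1)+o(1)$ otherwise.*

*(ii) There is a bounded function $\omega$ with $\omega(x)\to\omega(0)=0$ as $x\to0$ such that the payoff of $(p,t)$ against $(q,s)$ is within $\omega(\min\{t,s\})+\varepsilon$ of $\Pi(p,q)$.*

*(iii) Fix $T<S(p^*)$. For $p,q$ near $p^*$, $L(p,q,\cdot)$ is strictly increasing on $[0,T]$. If $t\le T$ and $s>te^{C|p-q|}$, the guided buyer strictly prefers beginning at $(p,t)$ to beginning at $(q,s)$.*

**Proof:** (i) We have $t/Q(z)\le1-z$, so $t\,\partial_tR$ is bounded and vanishes with $t$. Also $R\to D(p^*,p^*)$ and $J\to I$. Now use (1) and (2).

(ii) The order chosen by the guided buyer has $L\le\min\{t,s\}$. If $L=0$, then the first seller's premium is zero or one of the prices is 1, so both gains are zero. Continuity and compactness give $\omega$.

(iii) Take $T'\in(T,S(p^*))$. For premiums up to $T'$ and prices near $p^*$, $R$ is at least $c$ and is Lipschitz in prices. Hence $|L(p,q,t)-L(q,p,t)|\le C|p-q|t$, while $L(q,p,s)-L(q,p,t)\ge c(\min\{s,T'\}-t)$. ∎

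Let $\varepsilon'=\varepsilon/(2(1-\varepsilon))$. Suppose a seller facing $(q,s)$ keeps its price and changes its premium from $t$ to $t'$. Let $\varphi$ and $\varphi'$ be the probabilities that the guided buyer begins with it before and after the change. Suppressing prices, the change in its payoff, divided by $1-\varepsilon$, is
$$(\varepsilon'+\varphi)[a(t')-a(t)]+(\varphi'-\varphi)[a(t')-b(s)], \tag{3}$$
or equivalently
$$(\varepsilon'+\varphi')[a(t')-a(t)]+(\varphi-\varphi')[b(s)-a(t)]. \tag{4}$$
If the change strictly raises $L$, then $\varphi'\le\varphi$ under any tie-breaking rule. If it strictly lowers $L$, then $\varphi'\ge\varphi$.

A small premium benefits the first seller even when $f(1)=0$. To see this, take $p=q=p^*$ and write $\bar Q=Q(z(t))$, so that $t=o(\bar Q)$. For premiums up to $t$ we have $R=D(p^*,p^*)+O(\bar Q)$, $J=I+O(\bar Q)$, and $F(z)g=f(z)+O(\bar Q)$. Moreover, $\int_0^tf(z(u))du=\bar Q^2/2$. Thus (1) and (2) give
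$$a_*(t)=p^*\bar Q^2/2+O(t\bar Q)>0\quad\text{for small }t>0. \tag{5}$$

**Lemma 3.** *Each $\Gamma_\varepsilon$ has a symmetric equilibrium. This remains true if policies are restricted to a compact set and $a,b$ are replaced by other continuous functions, with the guided buyer still comparing $L$. Every weak limit of symmetric equilibrium strategies of $\Gamma_\varepsilon$, as $\varepsilon\to0$, is a symmetric equilibrium strategy of $\Gamma_0$.*

## 3 Example (premium games)

This section is only an illustration. Fix both first-visit prices at $p^*$, so that the guided buyer begins with the smaller premium.

For uniform valuations, $p^*=\sqrt2-1$ and $z=1-\sqrt{2t}$, and
$$a_*(t)=t(z^2-p^{*2})/2=p^*t+O(t^{3/2}),\qquad b_*(t)=-p^{*2}t.$$
The function $a_*$ has a single peak, at $t^+\approx0.067$. Let the rival's premium $s$ be atomless, and put $H(t)=\varepsilon'+\Pr(s>t)$. By (3), a seller is indifferent along an interval if $a_*'H+(a_*-b_*)H'=0$. So there is a symmetric equilibrium with
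$$H(t)=\varepsilon'\exp\int_t^{t^+}\frac{a_*'}{a_*-b_*},$$
supported between $t^+$ and the point where $H=1+\varepsilon'$. The integrand is $1/(\sqrt2\,t)+O(t^{-1/2})$. Hence $H(t)$ is of order $\varepsilon t^{-1/\sqrt2}$, and the typical premium is of order $\varepsilon^{\sqrt2}$.

For $f(v)=2(1-v)$, Lemma 2 gives $a_*(t)=o(t)$ and $b_*(t)\sim p^*It$. A seller whose premium overtakes the rival's small premium gives up a small gain for a larger one. It also earns more from unguided buyers, so it has no reason to keep its premium near zero.

In the full game, sellers also choose first-visit prices, and these affect both the order of visits and the value of being first. The next two sections treat that game.

## 4 Results for $2f(1)<I$

**Proposition 1.** *Suppose $2f(1)<I$. There is $\delta>0$ such that, for every $\varepsilon\in(0,\delta)$ and in every equilibrium of $\Gamma_\varepsilon$, each seller posts a premium of at least $\delta$ with probability at least $\delta$.*

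The gain from unguided buyers is only of order $\varepsilon$, so it cannot absorb any fixed loss on guided buyers. We find a deviation that loses nothing on guided buyers against *any* policy the rival uses.

**Proof:** Otherwise there are $\varepsilon_n\downarrow0$ and equilibria in which the premium of one seller, say seller 1, tends to zero in probability.

**Step 1: Prices approach $p^*$.** By Lemma 2(ii), each seller's equilibrium payoff is its expected value of $\Pi$ plus $o(1)$. A deviation to $(p,0)$ earns $E\,\Pi(p,q)+o(1)$. Every weak limit of the two price distributions is therefore an equilibrium of the game without premiums. By Lemma 1, both prices tend to $p^*$ in probability. In particular, seller 1 has optimal policies $(p_n,t_n)\to(p^*,0)$.

By Lemma 2(ii) again, any policy $(q,s)$ of seller 2 earns $\Pi(q,p^*)+o(1)$, uniformly in $(q,s)$. So *all* optimal policies of seller 2 have $q=p^*+o(1)$, uniformly.

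**Step 2: Seller 1 gains by raising its premium.** Choose $\alpha',\beta'$ with
$$p^*f(1)<\alpha'<\beta'<p^*(I-f(1)).$$
By Lemma 2(i), there is $\tau\in(0,S(p^*))$ such that $a(t)\le\alpha't$ and $b(s)\ge\beta's$ for $t,s\le\tau$ and all prices near $p^*$. By (5), we can fix $t^\circ\le\tau/2$ with $a_*(t^\circ)>0$.

Let seller 1 move from $(p_n,t_n)$ to $(p_n,t^\circ)$, and evaluate (4) against any optimal policy $(q,s)$ of seller 2. For large $n$, the first term is at least $\varepsilon_n'a_*(t^\circ)/2>0$.

The second term vanishes unless $\varphi>\varphi'$. In that case $\varphi'<1$ and $\varphi>0$. By Lemma 2(iii), the former implies $s\le t^\circ e^{o(1)}\le\tau$, and the latter then implies $t_n\le se^{o(1)}$. Hence
$$b(s)\ge\beta's\ge\alpha't_n\ge a(t_n).$$
So the second term is nonnegative, and the deviation is strictly profitable. This is a contradiction. ∎

**Remark 1.** These premiums hurt guided buyers. A seller can secure $\Pi(1/2,0)-\varepsilon$, and it earns at most $Q(p)$ at price $p$. So for small $\varepsilon$, equilibrium prices are bounded away from 1. With probability at least $\delta^2$ both premiums are at least $\delta$, and then $L$ is bounded away from zero for both orders. The guided buyer's expected loss from premiums therefore does not vanish with $\varepsilon$. By Lemma 3, the unperturbed game $\Gamma_0$ also has a symmetric equilibrium with these properties whenever $2f(1)<I$.

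**Remark 2.** Proposition 1 also holds if the unguided buyer sees a policy only on arrival and holds equilibrium beliefs about the other seller, as in Armstrong and Zhou (2016). Step 1 uses only that she has probability $\varepsilon$. In Step 2, seller 1's premium is irrelevant if she begins at seller 2. If she begins at seller 1, her beliefs concentrate at $p^*$, so the deviation raises the profit from her by $a_*(t^\circ)+o(1)$.

## 5 Results for $2f(1)>I$

### 5.1 A power law for premiums

Let $t^+$ be the largest maximizer of $a_*$ on $[0,S(p^*)]$. It is positive by (5). It is below $S(p^*)$, because at that point $R=J=0$ and (2) gives $a_*'=t\,\partial_tR<0$. Our condition is
$$2f(1)>I\quad\text{and}\quad a_*(t)>b_*(t)\ \text{ for all }t\in(0,t^+]. \tag{R}$$

**Proposition 2.** *Suppose (R) holds, and let $\theta=2-I/f(1)$. For all small $\varepsilon>0$ there is a symmetric equilibrium of $\Gamma_\varepsilon$ in which the premium $t$ is almost surely positive and, as $\varepsilon\to0$, first-visit prices converge uniformly to $p^*$ and*
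$$\frac{\ln t}{\ln\varepsilon}\to\theta\quad\text{in probability.}$$
*For uniform valuations, $\theta=\sqrt2$.*

We confine prices to a window of radius $\eta$ and then show that the restriction does not bind. The window must be wide relative to the mean premium, or sellers would want to leave it. It must be narrow relative to the square root of the typical premium, or price differences would switch deterrence off (the case $g=0$ in Lemma 2). Both requirements can be met because $\theta<2$.

We need one more estimate.

**Lemma 4.** *Fix $T<S(p^*)$, and let $G$ be $A$ or $B$. For $t\le T$, $q$ near $p^*$, and almost all $p$ near $p^*$,*
$$\begin{aligned}
G_p(p,q,t)&\le-c(p-p^*)+C[(q-p)^++t]&&\text{if }p\ge p^*,\\
G_p(p,q,t)&\ge c(p^*-p)-C[(p-q)^++t]&&\text{if }p\le p^*.
\end{aligned}$$

**Proof of Proposition 2:** Fix $T\in(t^+,S(p^*))$ with $a_*>b_*$ on $(0,T]$. Since $0<\theta<2$, we can choose
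$$\theta/2<\gamma<\min\{1,\theta\},\qquad\theta<\theta_1<\theta_0<2\gamma.$$
Put $\eta=\varepsilon^\gamma$, $t_0=\varepsilon^{\theta_0}$, $t_1=\varepsilon^{\theta_1}$, $P=[p^*-\eta,p^*+\eta]$, and $\alpha=p^*f(1)$.

**Step 1: An auxiliary game.** Restrict policies to $P\times[0,T]$. For premiums below $t_0$, replace $a(p,q,t)$ by $(t/t_0)a(p,q,t_0)$, and do the same for $b$. In Steps 1–3, $a$ and $b$ denote the modified functions.

Since $1-z(t)\ge c\sqrt t$, we have $z+w<1$ for prices in $P$ whenever $t$ is small and $t\ge C\eta^2$. As $\eta^2=o(t_0)$, Lemma 2(i) gives, uniformly over prices in $P$ as $(t,\varepsilon)\to0$,
$$a'(t)=\alpha+o(1),\qquad b(t)=[(1-\theta)\alpha+o(1)]\,t. \tag{6}$$
Together with the choice of $T$, this implies $a(t)-b(t)\ge ct$ on $(0,T]$ for small $\varepsilon$.

By Lemma 2(iii), there is $\rho=C\eta$ such that the guided buyer begins with the smaller premium whenever the two premiums differ by a factor greater than $e^\rho$.

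Take a symmetric equilibrium from Lemma 3. Let $s$ denote the rival's premium, and let $H(t)=\varepsilon'+\Pr(s>t)$. Call a premium *optimal* if it belongs to a best reply.

**Step 2: The function $H$ has no steep parts.** We show that
$$|\ln H(t)-\ln H(t')|\le C(|\ln(t/t')|+\rho)\quad\text{for all }t,t'>0. \tag{7}$$
Let $T_k=Te^{-k\rho}$ and $H_k=H(T_k)$ for $k\ge0$. Suppose $W=(T_{k+1},T_k]$ has positive probability. Take a best reply with premium in $W$, and lower the premium to $t'=T_{k+2}$.

The first term of (3) has expectation at least $-C\rho T_kH_{k+2}$. In the second term, $\varphi'\ge\varphi$. A strict inequality requires $s=T_ke^{O(\rho)}$, and then $a(t')-b(s)\ge cT_k$. Moreover, $\varphi'=1$ if $s\in W$.

Now average over the seller's equilibrium policies with premium in $W$. By symmetry, $\varphi$ averages $1/2$ when both premiums lie in $W$. Since the deviation is unprofitable,
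$$H_{k+1}-H_k\le C\rho H_{k+2}.$$
This also holds if $W$ has probability zero.

With $r_k=H_{k+1}/H_k$, the inequality reads $1-1/r_k\le C\rho r_{k+1}$. For small $\rho$, $r_k\ge2$ would force $r_{k+1}\ge2$, and so on forever. That is impossible because $H$ is bounded. So every $r_k<2$, and therefore $\ln r_k\le C\rho$. This proves (7), since $H$ is monotone and equals $\varepsilon'$ from $T$ on.

We will use the following consequence.

(S) *If $(t',t]$ has positive probability, it contains an optimal premium $t''$ with $\ln H(t'')\le\ln H(t)+C\rho$.*

Indeed, almost every equilibrium policy is a best reply. So we can choose an optimal $t''\in(t',t]$ with no mass in $(t''e^\rho,t]$, and apply (7).

**Step 3: The exponent.** Let $h=\sqrt\rho$. Move a small positive optimal premium $t$ to $t'=te^u$, where $|u|\le h$. By (7),
$$E(\varepsilon'+\varphi)=H(t)(1+O(\rho)),\qquad E(\varphi'-\varphi)=H(t')-H(t)+O(\rho)H(t).$$
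The difference $\varphi'-\varphi$ has constant sign. By (6), $a(t')-b(s)=\theta\alpha t(1+o(1))$ wherever this difference is nonzero, and $a(t')-a(t)=\alpha tu(1+o(1))$. Dividing the expectation of (3) by $\alpha tH(t)$ and using (7) gives
$$0\ge u+\theta\left[\frac{H(t')}{H(t)}-1\right]+o(1)|u|+O(\rho).$$
Fix $\delta\in(0,1/3)$. Since $x-1\ge\ln x$, there is $\tau\in(0,T/2)$ such that, for small $\varepsilon$, every optimal $t\in(0,\tau]$ satisfies
$$\theta\ln\frac{H(t)}{H(te^u)}\ge u-\delta|u|-C\rho\qquad(|u|\le h). \tag{8}$$

*Upper bound.* For any $t\in(0,\tau]$, either $H(te^{-h})=H(t)$, or (S) provides an optimal $t''\in(te^{-h},t]$. In the second case, apply (8) to the move from $t''$ to $te^{-h}$. As $\rho=o(h)$, both cases give
$$\ln H(te^{-h})\le\ln H(t)+(1+2\delta)h/\theta.$$
By (7), $H(\tau)\le C_\delta\varepsilon$. Iterating down from $\tau$ yields
$$H(t)\le C_\delta\,\varepsilon\,t^{-(1+2\delta)/\theta}\qquad(0<t\le T). \tag{9}$$

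*Lower bound.* Let $t\in(0,\tau]$ be optimal. By (8) with $u=h$, the interval $(t,te^h]$ has positive probability. By (S) and (8), it contains an optimal premium at which $\ln H$ is lower by at least $(1-3\delta)h/\theta$. We can repeat this as long as the premium is at most $\tau$, hence at least $\ln(\tau/t)/h$ times. Since $\varepsilon'\le H\le1+\varepsilon'$,
$$1+\varepsilon'\ge H(t)\ge\varepsilon'(\tau/t)^{(1-3\delta)/\theta}. \tag{10}$$

As $\delta$ is arbitrary, (10) shows that all positive optimal premiums are at least $\varepsilon^{\theta+o(1)}$. In particular, they exceed $2t_1$. A zero premium is then not optimal. Raising it to $t_1$ changes the order only against $s=0$, so (4) equals $(\varepsilon'+\varphi')a(t_1)>0$. Together with (9), this proves that $\ln s/\ln\varepsilon\to\theta$ in probability.

Finally, take $\gamma'\in(\gamma,\min\{1,\theta\})$ and $\delta$ with $\gamma'(1+2\delta)<\theta$. By (9), $Es\le\int_0^TH^{\gamma'}=O(\varepsilon^{\gamma'})$. Thus
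$$m:=\varepsilon+Es=o(\eta). \tag{11}$$

**Step 4: The same strategies form an equilibrium of $\Gamma_\varepsilon$.** Return to the true payoffs, and break ties involving policies outside $P\times[0,T]$ by a fair coin. The rival's premium exceeds $t_0$, so true and auxiliary payoffs agree on $P\times[t_0,T]$. No policy in that set is a profitable deviation.

Suppose that profitable deviations $(p,t)$ exist along a sequence $\varepsilon\to0$. By Lemma 2(ii), they earn $\Pi(p,p^*)+o(1)$, while the candidate earns $\Pi(p^*,p^*)+o(1)$. So $p\to p^*$. We make three changes, none of which lowers the payoff, and which together bring the policy into $P\times[t_0,T]$.

*(a) If $t>T$, replace it by $t^+$.* The first term of (3) is positive by the definition of $t^+$ and continuity. Also $\varphi'\ge\varphi$. A strict inequality requires $s\in[t^+/2,T]$, by Lemma 2(iii). On that interval $b_*(s)\le a_*(s)-c\le a_*(t^+)-c$. So the second term is nonnegative.

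*(b) If $d=|p-p^*|>\eta$, replace $p$ by $\hat p=p^*\pm(1-\kappa)\eta$, on the same side of $p^*$.* Here $\kappa\in(0,1)$ is fixed so that $C\kappa/(1-\kappa)\le c/2$ for the constants of Lemma 4.

First hold the order of visits fixed at the one induced by $(p,t)$. The guided buyer begins with this seller only if $t\le2s$, so the expected premium of the first seller is $O(m)$. By Lemma 4, at any price $x$ between $p$ and $\hat p$, moving toward $\hat p$ raises the payoff at rate at least $(c/2)|x-p^*|-Cm$. The total gain is at least $(c\kappa/4)d^2-Cmd$.

Now let the order adjust. If $t=0$, it does not change. Otherwise, by Lemma 2(iii), it changes only if $|\ln(s/t)|\le Cd$. By (7), this has probability at most $CdH(t)$, and the payoff then changes by $O(t)$. Markov's inequality gives $tH(t)\le Cm$, so the loss is at most $Cmd$. Since $m=o(d)$ by (11), the net gain is positive.

*(c) If now $p\in P$ and $t<t_0$, replace $t$ by $t_1$.* The guided buyer begins with this seller in both cases. Also $a(t)\le Ct_0<a(t_1)$, by Lemma 2(i) and (6).

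The resulting policy is a profitable deviation in $P\times[t_0,T]$. This is a contradiction. ∎

### 5.2 Sharpness of the threshold

**Proposition 3.**

*(i) Every nondecreasing density in our class satisfies (R).*

*(ii) Fix $k\in(0,1)$, and let $f_n(v)$ be proportional to $1-(1-k)v^n$. For all large $n$, Proposition 1 applies if $k<1-1/\sqrt2$, and (R) holds if $k>1-1/\sqrt2$.*

Thus both regimes occur arbitrarily close to the uniform distribution in total variation. In this family $2f_n(1)-I_n\to2k-(2-\sqrt2)$, so the regimes meet exactly at our threshold.

**Proof:** By (2), for $t\le S(p^*)$,
$$a_*(t)-b_*(t)=tR+p^*\int_0^t[2F(z)g-2J-F(p^*)f(p^*+u)]\,du, \tag{12}$$
where $z$, $J$ and $g=f(z+u)$ are evaluated at the premium $u$. Note that $z+u\le1$.

(i) If $f$ is nondecreasing, then $I\le f(1)$, $J\le g[F(z)-F(p^*)]$, and $f(p^*+u)\le g$. So the integrand is at least $F(p^*)g>0$.

(ii) The densities are concave and converge boundedly to 1 on $[0,1)$, while $f_n(1)\to k$. By (1), $p_n^*\to\sqrt2-1$ and $I_n\to2-\sqrt2$. This gives the first assertion.

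For the second, suppose $a_*(t_n)\le b_*(t_n)$ along a subsequence, with $0<t_n\le S_n(p_n^*)$. A positive limit point of $t_n$ would contradict the computation in (i) for the uniform density. So $t_n\to0$. As $f_n$ is nonincreasing, (12) gives
$$\frac{a_*(t_n)-b_*(t_n)}{t_n}\ge R+p_n^*\big[2F_n(z(t_n))f_n(1)-2I_n-F_n(p_n^*)f_n(p_n^*)\big].$$
By (1), the right side tends to $(\sqrt2-1)(2k-2+\sqrt2)>0$. This is a contradiction. ∎

**Remark 3.** Suppose premiums are capped at a sufficiently small $T>0$, depending on $F$. Then the threshold alone decides the matter whenever $2f(1)\ne I$. The proof of Proposition 1 applies with $t^\circ\le T$. If $2f(1)>I$, Lemma 2(i) gives $a_*>b_*$ on $(0,T]$, and the proof of Proposition 2 applies without change (a).

## 6 Conclusion

Public commitment lets buyers avoid return premiums by planning their visits. Whether it nearly eliminates premiums when nearly all buyers plan depends on whether sellers want to be first. If the highest valuations are rare, in the sense that $2f(1)<I$, sellers with small premiums prefer to be last. Any small positive share of unguided buyers then removes every equilibrium close to uniform pricing. Under (R), equilibria close to uniform pricing exist, and their premiums vanish at an explicit rate.

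Two questions remain open. Without a cap on premiums, we have not settled the case in which $2f(1)\ge I$ but (R) fails. And Proposition 2 constructs equilibria that converge to uniform pricing, but does not show that all equilibria do.

## Appendix

### A.1 Proof of Lemma 1

For $0<p<z\le1$, let
$$\begin{aligned}
D^z(p,q)&=F(q)Q(p)+\int_0^{z-p}Q(p+x)f(q+x)\,dx,\\
M^z(p,q)&=F(q)f(p)+\int_0^{z-p}f(p+x)f(q+x)\,dx+Q(z)f(q+z-p).
\end{aligned}$$
Then $D^1=D$ and $M^z=-\partial_pD^z$. Put $\Lambda^z=M^z/D^z$. Log-concavity of $f$ implies that $F/f$ and $\lambda=f/Q$ are nondecreasing (Bagnoli and Bergstrom, 2005).

*First, $\Lambda^z$ is nonincreasing in $q$.* For $q'>q$, the ratio $f(q'+x)/f(q+x)$ is nonincreasing in $x\ge0$ and is at most $F(q')/F(q)$. So $X_q$ decreases with $q$ in the likelihood ratio order. The first two terms of $M^z$, divided by $D^z$, are the mean of $\lambda(p+X_q)$ under the weight $Q(p+X_q)\mathbf 1\{p+X_q<z\}$. Weighting preserves the order, so this mean is nonincreasing in $q$. The last term divided by $D^z$ is also nonincreasing, because $F(q)/f(q+z-p)$ and $f(q+x)/f(q+z-p)$ are nondecreasing in $q$ for $x\le z-p$.

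*Second, $\Lambda^1(p,p)$ is nondecreasing in $p$.* It is the mean of $\lambda(\max\{p,v\})$ under the weight $Q(\max\{p,v\})$. The weighted probability that $\max\{p,v\}>y$ is 1 for $y<p$, and $Q(y)^2/(1-F(p)^2)$ for $y\ge p$. This is nondecreasing in $p$.

Hence $p\Lambda^1(p,p)$ increases continuously from 0 to $\infty$, which gives (1). Since $\Pi_p=D(1-p\Lambda^1)$, the two monotonicity facts give the stated inequalities, and with them the unique best reply to $p^*$.

In a mixed equilibrium profits are positive, so the supports lie in $(0,1)$. If the highest price in the two supports exceeded $p^*$, expected profit would have a negative derivative there. If the lowest were below $p^*$, the derivative there would be positive. Both are impossible. ∎

### A.2 Proof of Lemma 3

For policies $x,y$, let $\Delta(x,y)$ be the guided buyer's gain from beginning at $x$ rather than $y$. It is continuous and antisymmetric. For existence, impose the rule $\varphi_n=\min\{1,(1/2+n\Delta)^+\}$. The resulting game is continuous and symmetric, so it has a symmetric mixed equilibrium $\mu_n$ by the Fan–Glicksberg fixed point theorem. For the last assertion of the lemma, let $(\mu_n,\varphi_n)$ be the given equilibria.

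In both cases, pass to a subsequence along which $\mu_n\to\mu$, the equilibrium payoffs converge to $V$, and the measures $\varphi_n\,d(\mu_n\otimes\mu_n)$ converge. Their limit has a density $\varphi\in[0,1]$ with respect to $\mu\otimes\mu$. We can choose it so that $\varphi(x,y)+\varphi(y,x)=1$ everywhere and $\varphi=1$ on the open set $\{\Delta>0\}$.

Almost every policy under $\mu_n$ earns the equilibrium payoff. Integrating this identity against continuous functions of the own policy and taking limits shows that $\mu$-almost every policy earns $V$ under $\varphi$.

Let $N$ be the $\mu$-null set of all other policies. Whenever exactly one policy lies in $N$, break ties in the way that is worst for that policy. Payoffs of policies outside $N$ are unchanged. The payoff under worst tie-breaking is at most the lower limit of the payoffs in the $n$th game, along any convergent sequence of rival policies. By Skorokhod representation and Fatou's lemma, policies in $N$ therefore earn at most $V$. ∎

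### A.3 Proof of Lemma 4

*The first seller.* It sells exactly when its valuation exceeds $Y=p+t+\min\{X_q,z-q\}$. Hence $A=(p+t)E\,Q(Y)-tQ(z+w)$, and
$$A_p=E\,Q(Y)-pE\,f(Y)+O(t).$$
We compare this with $\Pi_p(p',q')=E\,Q(Y')-p'E\,f(Y')$, where $Y'=p'+X_{q'}$. Note that $E[X_q-\min\{X_q,z-q\}]=t$. Also, $f(y)\le f(y')+C|y-y'|$ whenever $0\le y'\le\max\{y,1\}$, since the only possible jump of $f$ is downward at 1.

If $p\ge p^*$, take $(p',q')=(\max\{p,q\}+t,\,q)$. Then $Y\le Y'$ and $E(Y'-Y)=(q-p)^++t$. So $A_p\le\Pi_p(p',q')+C[(q-p)^++t]$.

If $p\le p^*$, take $(p',q')=(p,\max\{p,q\})$. Then $Y'\le1$ and $E|Y-Y'|\le(p-q)^++2t$. So $A_p\ge\Pi_p(p',q')-C[(p-q)^++t]$.

In both cases $D(p',q')\ge c$, because $p^*+T<1$. Lemma 1 gives the claim.

*The second seller.* Here $B(p,q,t)=pD^z(p,q+t)$ with $z=z(t)$. So $B_p=D^z(1-p\Lambda^z)$, evaluated at $(p,q+t)$, and $D^z\ge F(q)Q(p)\ge c$. On the diagonal,
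$$\begin{aligned}
D^z(p,p)-D^1(p,p)&=-Q(z)^2/2=O(t),\\
M^z(p,p)-M^1(p,p)&=\int_z^1[f(z)-f(y)]f(y)\,dy=O(t).
\end{aligned}$$
Changing the second argument from $p$ to $r$ changes $D^z$ and $M^z$ by $O(|r-p|)$. The last term of $M^z$ may jump, but only if $1-z<r-p$, and then $Q(z)=O(r-p)$. Thus, for $r\ge\min\{p,q\}$,
$$|\Lambda^z(p,r)-\Lambda^1(p,p)|\le C(|r-p|+t).$$
If $p\ge p^*$, the monotonicity facts of A.1 give
$$\Lambda^z(p,q+t)\ge\Lambda^z(p,\max\{p,q+t\})\ge1/p^*-C[(q-p)^++t].$$
If $p\le p^*$, they give
$$\Lambda^z(p,q+t)\le\Lambda^z(p,\min\{p,q+t\})\le1/p^*+C[(p-q)^++t].$$
Substituting into $B_p$ completes the proof. ∎
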